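# From Policy Libraries to Action Menus at Every State: Logarithmic Bounds for Linear-Reward Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the action sets of a finite-horizon multi-objective planning problem can be pruned if near-optimal values must survive from every state and for every linear reward. Let $c_s$ be the size of the smallest policy library that is $\delta$-optimal from state $s$ alone, and let $n=\sum_s c_s$. On deterministic acyclic graphs with any number $d$ of objectives, we prove that all states can be cut simultaneously to $O(c_s\log n)$ actions, with loss $O(\delta\log n)$ from every state. For weights in the unit box, two objectives permit loss $\delta$ with $O(c_s\log^2 n)$ actions. With three or more objectives, a budget of $Kc_s$ actions has worst-case loss $\Theta(\delta\log n/\log K)$, for $K$ between $\log^2 n$ and a small power of $n$. For Markov decision processes, the expected menu size and the loss exceed $c_s$ and $\delta$ by factors $O(d^2\log\Gamma)$, where $\Gamma$ bounds the ratio of value range to tolerance. Finally, for box weights, fixed $d\ge2$ and a small fixed relative tolerance $\varepsilon$, the minimum total menu size is NP-hard to approximate within $\Omega_d(\varepsilon^{-(d-1)/2})$. A randomized polynomial-time algorithm matches this ratio up to a factor polylogarithmic in $1/\varepsilon$.

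## 1 Introduction

An operator often has to fix the options available at every location of a network before learning where a request will start or how it weighs competing objectives. For a single location the task is well understood: one keeps a small library of plans, one of which is nearly optimal for each preference. These libraries do not obviously fit together. Keeping every plan in full can burden a simple location with the actions of all the plans that pass through it. Keeping only the first action of each plan lets the error recur at every step. The basic question is whether each location can pay only for the complexity of its own trade-offs, without an error that grows in proportion to the horizon.

Small approximate Pareto sets and convex coverage sets have been studied extensively for one starting point (Papadimitriou and Yannakakis 2000; Diakonikolas and Yannakakis 2008; Roijers et al. 2014; Alegre, Bazzan, and da Silva 2022). Methods that serve all states store exact convex hulls (Barrett and Narayanan 2008) or optimize for a common list of weights (Barreto et al. 2017; Brantley, Mehri, and Gordon 2021). Neither representation is bounded by what the individual state needs at the given tolerance. Closest to our work, Yang (2026) introduced action menus and compared them with policy libraries. That paper proves that *exact* preservation from every state splits into independent local problems, and it leaves open the complexity and approximability of coupled multi-stage synthesis. A positive tolerance destroys the splitting, because losses at different states interact.

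We show that single-state libraries nevertheless control the simultaneous problem. On deterministic acyclic graphs, they can be converted into menus at the price of one logarithmic factor in size and one in loss, whatever the dimension or horizon (Theorem 1). For box weights, the factor in the loss can be removed when $d=2$, at the cost of a second logarithm in size (Theorem 2). For $d\ge3$ it is necessary, and we determine the trade-off between size and loss up to constants over a wide range of budgets (Theorem 3 and Corollary 1).

Stochastic transitions require a different, geometric argument. Its factors are polynomial in the dimension and logarithmic in the precision (Theorem 4). We then apply it to Yang's approximability question. For fixed dimension and fixed relative tolerance, with arbitrary sets of restricted states and start states, we determine the best approximation ratio up to polylogarithmic factors (Theorem 5).

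## 2 Problem Formulation

### 2.1 Planning Models and Simultaneous Menus

We consider a finite acyclic Markov decision process (MDP). Each non-terminal state $s$ has a nonempty finite action set $A_s$. Action $a$ has a feature vector $f(s,a)\in\mathbb R^d$ and a successor distribution $p(\cdot\mid s,a)$. The horizon $H$ is the largest number of steps in a trajectory. A *planning graph* is an acyclic MDP with deterministic transitions. This class includes the layered graphs of Yang (2026).

Weights range over a polytope $W\subset\mathbb R^d$. We speak of *box weights* when $W=[-1,1]^d$. Let $P_s$ be the convex hull of the expected feature totals of deterministic Markov policies started at $s$. The optimal value is $V_s(w)=\max_{z\in P_s}w^\top z$.

An *installation* $M$ assigns a nonempty menu $M_s\subseteq A_s$ to every non-terminal state. Write $V^M_s(w)$ for the optimal value when all states are confined to their menus. The loss from $s$ is

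$$L_s(M)=\max_{w\in W}\bigl(V_s(w)-V_s^M(w)\bigr).$$

### 2.2 The Single-State Benchmark

**Definition 1.** A *$\delta$-library at $s$* is a nonempty set of deterministic Markov policies such that, for every $w\in W$, some member has value at least $V_s(w)-\delta$ from $s$. Its minimum size is $c_s(\delta)$. In a planning graph, the members are simply paths from $s$ to a terminal state. Unless stated otherwise, $n=\sum_s c_s(\delta)$, summed over non-terminal states.

There are two immediate ways to turn libraries into an installation. Keeping the first action of each member gives $|M_s|\le c_s(\delta)$ and, by backward induction, loss at most $H\delta$. Keeping all actions of all members gives loss at most $\delta$, but only the bound $|M_s|\le n$. We seek both advantages at once. Table 1 summarizes the results.

| Setting | $\lvert M_s\rvert/c_s(\delta)$ | $L_s(M)/\delta$ |
|---|---|---|
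| Graphs, any $d$ and $W$ (Thm 1) | $O(\log n)$ | $O(\log n)$ |
| Graphs, $d=2$, box (Thm 2) | $O(\log^2 n)$ | $1$ |
| Graphs, $d\ge3$, box (Cor 1) | $K\in[\log^2 n,\,n^{\gamma}]$ | $\Theta(\log n/\log K)$ |
| MDPs, any $d$ and $W$ (Thm 4) | $O(d^2\log\Gamma)$ in expectation | $O(d^2\log\Gamma)$ |

*Table 1: Worst-case overhead of simultaneous menus. Here $\gamma>0$ is an absolute constant.*

The smallest first-action menu cannot replace $c_s(\delta)$ as the benchmark.

**Example 1 (Local menus do not compose).** Take box weights and $H$ states in a row, each with $d$ actions emitting the basis vectors $e_1,\dots,e_d$. Confining any one state to a single action loses at most $2$. Now suppose every state keeps at most $d/2$ actions. Then some $e_i$ is missing from at least half of the menus, and the first state loses at least $H/2$ at $w=e_i$.

## 3 Simultaneous Menus on Planning Graphs

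### 3.1 A Dimension-Free Conversion

We let the library paths travel through the graph and stop them wherever too many meet. A congested state then sends out its own library in their place. The accounting resembles merge-and-reduce (Bentley and Saxe 1980; Agarwal, Har-Peled, and Varadarajan 2004), and the resulting hubs resemble landmarks in compact routing (Thorup and Zwick 2001).

**Theorem 1 (Libraries to menus).** Let a planning graph have a $\delta$-library $C_s$ at every non-terminal state. Put $n=\sum_s|C_s|$, fix an integer $k\ge2$, and let $J=\lfloor\log_k n\rfloor+1$. There is an installation with

$$|M_s|\le (k+1)J\,|C_s|\qquad\text{and}\qquad L_s(M)\le J\delta\qquad\text{for every }s.$$

It can be computed from the libraries in polynomial time.

*Proof.* We build sets of hubs $T_0,T_1,\dots$, where $T_0$ contains all non-terminal states. In round $j$, each $s\in T_j$ creates one token for each path of $C_s$. A token follows its path until it is stopped or reaches a terminal state.

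Process the non-terminal states in topological order. At state $s$, count the tokens of the current round that have arrived from earlier states.

- If there are at least $k|C_s|$, stop all of them and put $s$ into $T_{j+1}$.
- Otherwise, let all of them continue.

Tokens created at $s$ leave $s$ in either case. The menu $M_s$ consists of the actions by which tokens leave $s$ in some round. It is nonempty because of round $0$.

*Size.* Round $j$ has $n_j=\sum_{s\in T_j}|C_s|$ tokens. Each token is stopped at most once, and each $s\in T_{j+1}$ stops at least $k|C_s|$ tokens. Hence $n_{j+1}\le n_j/k$, and $T_J$ is empty. In each of the $J$ rounds, at most $(k+1)|C_s|$ tokens leave $s$.

*Loss.* We prove by downward induction on $j$ that $L_s(M)\le(J-j)\delta$ for all $s\in T_j$. The claim is vacuous for $j=J$. Fix $s\in T_j$ and $w\in W$. Choose $\rho\in C_s$ whose feature total satisfies $w^\top z(\rho)\ge V_s(w)-\delta$.

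If its round-$j$ token reaches a terminal state, then all of $\rho$ is retained and we are done. Otherwise the token traverses a retained prefix $\rho'$ and stops at some $s'\in T_{j+1}$. The rest of $\rho$ has value at most $V_{s'}(w)$. Therefore

$$V^M_s(w)\ge w^\top z(\rho')+V_{s'}(w)-(J-j-1)\delta\ge w^\top z(\rho)-(J-j-1)\delta\ge V_s(w)-(J-j)\delta .$$

The case $j=0$ is the theorem. $\square$

The proof also gives a controller that needs no further planning. Each state stores the feature totals of its own library and the action of each token that leaves it. The controller follows one token at a time and chooses a new one only at a hub.

### 3.2 Two Objectives

**Theorem 2 (No loss of accuracy for two objectives).** Every planning graph with $d=2$ and box weights has, for each $\delta>0$, an installation with $L_s(M)\le\delta$ and $|M_s|=O(\log^2(2n))\,c_s(\delta)$ for every $s$.

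*Proof.* We first show that for every integer $h\ge1$,

$$c_s(\delta/h)\le 8h\,c_s(\delta).\tag{1}$$

By homogeneity, it suffices to treat the four sides of $W$. On one side, the upper envelope of a minimum $\delta$-library has at most $c_s(\delta)$ linear pieces. Consider a piece on which the library vector $q$ is best. There the function $g(w)=V_s(w)-w^\top q$ is convex and takes values in $[0,\delta]$.

Move outward within the piece from a minimizer of $g$, in each of the two directions. For $i=0,\dots,h-1$, mark the first point at which $g=\min g+i\delta/h$, provided this point exists and the piece continues beyond it. At each mark, select an optimal path whose slope is the outward one-sided derivative of $V_s$.

If $z$ is the total of this path, then $w^\top(z-q)$ equals $g$ at the mark and does not decrease outward. The path is therefore $\delta/h$-optimal up to the next mark, or up to the end of the piece if no mark follows. We have selected at most $2h$ paths per piece, which proves (1).

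Take $h=2\lceil\log_2 n\rceil+8$, and apply Theorem 1 with $k=2$ to minimum $\delta/h$-libraries. Their total size is at most $8hn$, so $J\le\log_2(8hn)+1\le h$. The loss is at most $\delta$, and $|M_s|\le 24h^2c_s(\delta)$. $\square$

## 4 Unavoidable Accumulation with Three Objectives

In this section $d\in\{3,4\}$, the weights are box weights, and $\delta=1$. We write $w=(x,\omega)$ with $x\in\mathbb R^{d-1}$ and $\omega\in\mathbb R$.

### 4.1 Many Small Improvements over a Small Library

The lower bound needs many actions that each improve slightly on a small library, at different weights.

**Definition 2.** A *gadget* with bound $\Lambda\ge2$ consists of two disjoint finite sets of vectors of $\ell_1$ norm at most $\Lambda$, the *core* $Z_0$ and the *bumps* $Z_1$. Every bump $b$ must satisfy two conditions.

1. We have $b-e_d\in\operatorname{conv}(Z_0)$.
2. There is a point $x^b$ with $\|x^b\|_\infty\le\Lambda-1$ such that, under the weight $(x^b,1)$, the score of $b$ is nonnegative and exceeds every other score in $Z_0\cup Z_1$ by at least $1/2$.

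**Lemma 1 (Two gadgets).** For every $m\ge2$ there are gadgets with the following parameters:

- $d=3$, $|Z_0|=3$, $|Z_1|=m$, and $\Lambda=4^{m+1}$;
- $d=4$, $|Z_0|=2m+2$, $|Z_1|=m^2$, and $\Lambda=4(m+1)^2$.

*Proof.* For $d=3$, let $Z_0=\{0,\,-2\cdot4^me_1,\,-2\cdot4^me_2\}$. The bumps are $b_i=(-4^i,-4^{-i},1)$ for $1\le i\le m$, and condition 1 is immediate. Put $x^{b_i}=\frac14(4^{-i},4^i)$. Under $(x^{b_i},1)$, the bump $b_j$ scores $1-\frac14(4^{j-i}+4^{i-j})$. This equals $1/2$ for $j=i$ and is negative otherwise. The core scores are at most $0$.

For $d=4$, define

$$p_a=4(2a,0,1,-a^2),\qquad q_a=4(0,2a,-1,-a^2).$$

The core consists of $p_a$ and $q_a$ for $a\in\{0,\dots,m\}$. The bumps are $b=\frac12(p_\alpha+q_\beta)$ for $\alpha,\beta\in\{\frac12,\frac32,\dots,m-\frac12\}$. The vector $p_\alpha-e_4$ is the midpoint of $p_{\alpha-1/2}$ and $p_{\alpha+1/2}$, and likewise for $q_\beta$. This gives condition 1.

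Put $x^b=(\alpha,\beta,\frac12(\beta^2-\alpha^2))$ and $G=2(\alpha^2+\beta^2)$. Under $(x^b,1)$, the vector $p_a$ scores $G-4(a-\alpha)^2$ and $q_a$ scores $G-4(a-\beta)^2$. Thus $b$ scores $G$, core vectors score at most $G-1$, and other bumps score at most $G-2$.

In both cases the norm bounds can be read off the formulas. $\square$

### 4.2 Nesting the Gadgets

A state with a small menu must omit some bump. We give it a predecessor whose own bumps all matter inside the region of weights served by the omitted one, and we repeat this step.

**Theorem 3 (Accumulation of loss).** For all integers $K,t\ge1$ there is a layered planning graph with $d=3$, box weights, horizon $t$, and $n=\sum_s c_s(1)\le(2Kt)^{O(t)}$ that has the following property. Every installation, possibly random, with $\mathbb E|M_s|\le Kc_s(1)$ for all $s$ satisfies

$$\mathbb E\max_sL_s(M)\ge t/8.$$

For $d=4$, one can also require all feature totals to have norm at most $(2Kt)^{O(t)}$.

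*Proof.* Fix a gadget from Lemma 1. We choose $m$ in Step 3.

*Step 1: Walls and zoom maps.* Form $Z$ by adding to $Z_0\cup Z_1$ the $2(d-1)$ *walls* $2\Lambda(\pm e_i-\Lambda e_d)$, $i<d$. The best wall scores $2\Lambda(\|x\|_\infty-\Lambda\omega)$. Define the cone

$$\mathcal C=\{(x,\omega):\omega>0,\ \|x\|_\infty\le2\Lambda\omega\}.$$

Outside $\mathcal C$ we have $\|x\|_\infty-\Lambda\omega\ge\|w\|_\infty/2$, while core vectors and bumps score at most $\Lambda\|w\|_\infty$. Hence:

**(A)** If $w\notin\mathcal C$, a wall is optimal in $Z$.

For a bump $b$, define the invertible linear map $F_b(x,\omega)=(16\Lambda^2(x-\omega x^b),\omega)$.

**(B)** If $F_bw\in\mathcal C$, then $w\in\mathcal C$, and under $w$ the bump $b$ beats every other vector of $Z$ by at least $\omega/4$.

Indeed, the hypothesis says that $\omega>0$ and $\|x-\omega x^b\|_\infty\le\omega/(8\Lambda)$. Each score in $Z_0\cup Z_1$ is then within $\omega/8$ of its value under $\omega(x^b,1)$, so $b$ keeps a margin of $\omega/4$. Moreover $\|x\|_\infty\le(\Lambda-\frac12)\omega$. Thus $w\in\mathcal C$, and the walls score at most $-\Lambda\omega$, whereas $b$ scores at least $-\omega/8$.

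*Step 2: The graph.* For sequences $\sigma$ of bumps, define $G_\varnothing(x,\omega)=(2\Lambda x,\omega)$ and $G_{\sigma b}=F_bG_\sigma$. All these maps preserve $\omega$.

There is a state $s_\sigma$ for each sequence of length less than $t$. For each $z\in Z$, it has an action with feature $G_\sigma^\top z$, and hence with reward $(G_\sigma w)^\top z$. All actions of $s_{\sigma b}$ lead to $s_\sigma$. All actions of $s_\varnothing$ lead to the terminal state. Values and losses are therefore sums of separate contributions from the states visited.

*Step 3: The libraries are small.* Fix $s_\sigma$ and $w\in W$, and let $\sigma_i$ be the prefix of $\sigma$ of length $i$. By (B), the indices $i$ with $G_{\sigma_i}w\in\mathcal C$ form an initial segment $\{0,\dots,i^*\}$, possibly empty. Choose the action at $s_{\sigma_i}$ as follows.

- For $i<i^*$, take the $(i+1)$-st bump of $\sigma$. It is optimal by (B).
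- For $i>i^*$, take the best wall, breaking ties in a fixed order. It is optimal by (A).
- For $i=i^*$, take the best core vector or wall. It loses at most $\omega\le1$ by condition 1.

The resulting path is $1$-optimal. The best walls at all visited states are determined by the signs of $O(t)$ linear forms in $w$. Since $d\le4$, these forms have $O(t^3)$ sign patterns. There are at most $t+1$ choices of $i^*$, and at most $|Z_0|+6$ choices of the action there. Hence

$$c_s(1)\le C_0t^4|Z_0|$$

for an absolute constant $C_0$.

For either gadget, some $m=O(Kt^4)$ gives $|Z_1|\ge2KC_0t^4|Z_0|$. With this choice, $Kc_s(1)\le|Z_1|/2$ and $n\le|Z_1|^{t+1}\le(2Kt)^{O(t)}$. Feature totals have norm $\Lambda^{O(t)}$, which is $(2Kt)^{O(t)}$ for the second gadget.

*Step 4: The loss is large.* Draw bumps $b_1,\dots,b_t$ uniformly, independently of each other and of $M$. Let $\sigma_i=(b_1,\dots,b_i)$ and $w=G_{\sigma_t}^{-1}e_d$. Then $\omega=1$, and (B) gives $G_{\sigma_i}w\in\mathcal C$ for every $i$. The case $i=0$ shows that $w\in W$.

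Starting from $s_{\sigma_{t-1}}$, we visit $s_{\sigma_i}$ for each $i<t$. By (B), that state contributes loss at least $1/4$ if its menu omits the action for $b_{i+1}$. Since $\mathbb E|M_s|\le|Z_1|/2$ for every $s$, this happens with probability at least $1/2$. The expected total loss is at least $t/8$. $\square$

Let $\Phi_d(n,K)$ be the worst ratio $\max_sL_s(M)/\delta$ attained by a best installation with $|M_s|\le Kc_s(\delta)$. The worst case is over all $\delta>0$ and all planning graphs with $d$ objectives, box weights, and $\sum_sc_s(\delta)\le n$.

**Corollary 1 (Tight trade-off).** There is an absolute constant $\gamma>0$ such that, for all $d\ge3$, $n\ge16$, and integers $K$ with $(\log_2n)^2\le K\le n^\gamma$,

$$\Phi_d(n,K)=\Theta\!\left(\frac{\log n}{\log K}\right).$$

The implied constants are absolute.

*Proof.* For the upper bound, use Theorem 1 with $k=\lfloor\sqrt K\rfloor-2\ge2$. Then $J\le\sqrt K+1$, so $(k+1)J\le K$, and $J=O(\log n/\log K)$.

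For the lower bound, use Theorem 3 with $t=\lfloor\gamma\log n/\log K\rfloor$, adding zero coordinates if $d>3$. Since $1\le t\le K$, the total library size is $K^{O(t)}$. This is at most $n$ when $\gamma$ is small enough. $\square$

## 5 Simultaneous Menus under Stochastic Transitions

A policy in an MDP can cause congestion at many states at once, so the token count in Theorem 1 no longer shrinks. We instead rank policies by sampling their weights. A state keeps the action of a policy only if the higher-ranked policies cannot imitate it. Hershberger and Suri (2004) used a hierarchy of directions to maintain planar hulls in a stream. Our task is to bound the number of retained policies by a library that the algorithm never sees.

A *tolerance profile* is a family of numbers $\delta_s\ge0$ with $\delta_s\ge\sum_{s'}p(s'\mid s,a)\delta_{s'}$ for all $s$ and $a$. A constant tolerance is one example.

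**Theorem 4 (Libraries to menus in MDPs).** Let $(\delta_s)$ be a tolerance profile for an acyclic MDP. Suppose that $\Gamma\ge2$ satisfies

$$(w-w')^\top(z-z')\le\Gamma\delta_s\qquad\text{for all }s,\ \ w,w'\in W,\ \ z,z'\in P_s.\tag{2}$$

Put $c_s=c_s(\delta_s)$, $n=\sum_sc_s$, and $J=\lceil2d\log_2\Gamma\rceil+2$. There is a random installation with the following properties.

1. It always satisfies $L_s(M)\le((d+1)J+2)\,\delta_s$ for every $s$.
2. For every $s$, $\mathbb E|M_s|=O(dJ)\,c_s$.
3. With probability at least $1/2$, all states satisfy $|M_s|=O(dJ\log(nJ))\,c_s$.

The factors in the first two statements depend only on $d$ and $\Gamma$. The construction takes $2^J=O(\Gamma^{2d})$ scalar planning calls, so its running time is exponential in $d$.

### 5.1 Charging Sampled Policies to a Library

For $w\in W$, let $\pi_w$ be the policy produced by backward induction, with ties broken in a fixed order. It is optimal from every state. Let $z_s(w)$ be its expected feature total from $s$. Let $\mu$ be the uniform distribution on $W$ within its affine hull.

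For a nonempty finite set $Y$ and for $q\in P_s$, define

$$\operatorname{def}(z,Y)=\max_{u\in W}\min_{y\in Y}u^\top(z-y),\qquad B(q,Y)=\bigl\{w\in W:\ d\,(V_s(w)-w^\top q)<\operatorname{def}(q,Y)\bigr\}.$$

The state $s$ is fixed in the next two lemmas.

**Lemma 2 (Charging).** Let $C$ be the set of feature totals of a $\delta_s$-library at $s$. If $\operatorname{def}(z_s(w),Y)>(d+1)\delta_s$, then $w\in B(q,Y)$ for some $q\in C$.

*Proof.* Put $z=z_s(w)$. The library property gives $\operatorname{def}(z,C)\le\delta_s$. By the minimax theorem, there are convex coefficients $\lambda_q$ with

$$u^\top\Bigl(z-\sum_{q\in C}\lambda_qq\Bigr)\le\delta_s\qquad\text{for all }u\in W.$$

Taking $u=w$ yields $\sum_q\lambda_q(V_s(w)-w^\top q)\le\delta_s$. If $w$ lies in none of the sets $B(q,Y)$, then

$$\operatorname{def}(z,Y)\le\delta_s+\sum_q\lambda_q\operatorname{def}(q,Y)\le\delta_s+d\sum_q\lambda_q\bigl(V_s(w)-w^\top q\bigr)\le(d+1)\delta_s.\qquad\square$$

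The next proof combines two familiar devices. One is a shift of the weight distribution, as in Kalai and Vempala (2005). The other is the counting of violated constraints in a sampled linear program (Clarkson 1995; Matoušek 1995; Gärtner and Welzl 2001).

**Lemma 3 (Few charges per library vector).** Fix $q\in P_s$ and draw $w_1,\dots,w_{2\ell}$ independently from $\mu$. Let $Y=\{z_s(w_i):i\le\ell\}$, and let $X$ count the indices $i>\ell$ with $w_i\in B(q,Y)$. For every integer $v\ge1$,

$$\mathbb E\binom Xv\le\bigl(3(d+1)\bigr)^v.$$

*Proof.* Consider the linear program

$$\max\ r\quad\text{subject to}\quad u\in W,\qquad r\le u^\top\bigl(q-z_s(w_i)\bigr)\quad(1\le i\le\ell).\tag{3}$$

Let $(r,u)$ be its lexicographically largest solution, so that $r=\operatorname{def}(q,Y)$. Call a weight $w'$ a *violator* if $u^\top(q-z_s(w'))<r$. Let $\theta$ be the $\mu$-measure of the violators.

Take $w\in B(q,Y)$. Put $w'=(dw+u)/(d+1)\in W$ and $z=z_s(w')$. Optimality of $z$ for $w'$ gives $(dw+u)^\top(q-z)\le0$. Hence

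$$u^\top(q-z)\le d\,w^\top(z-q)\le d\,\bigl(V_s(w)-w^\top q\bigr)<r.$$

The violators thus contain a copy of $B(q,Y)$ scaled by $d/(d+1)$, and so

$$\mu(B(q,Y))\le(1+1/d)^d\,\theta\le3\theta.\tag{4}$$

Next fix any $\ell+v$ weights. Call a set of $v$ indices *removable* if each of its weights violates the solution of (3) formed from the other $\ell$ weights. The lexicographic optimum for all $\ell+v$ weights is determined by $W$ and a basis of at most $d+1$ sampled constraints.

Every removable set meets this basis. Otherwise its removal would leave the optimum unchanged, and none of its members would be a violator. Branch on which basis element belongs to the set, delete that element, and apply the same argument with $v-1$. This shows that there are at most $(d+1)^v$ removable sets.

For independent weights, $\mathbb E\,\theta^v$ is the probability that the last $v$ indices form a removable set. By exchangeability,

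$$\mathbb E\,\theta^v\le(d+1)^v\Big/\binom{\ell+v}{v}.$$

Finally, $\mathbb E\binom Xv=\binom\ell v\,\mathbb E\,\mu(B(q,Y))^v$, and (4) completes the proof. $\square$

### 5.2 The Sampled Hierarchy

*Proof of Theorem 4.* Draw $w_1,\dots,w_{2^J}$ independently from $\mu$. The weight $w_1$ has level $0$. For $j\ge1$, the weights with indices in $(2^{j-1},2^j]$ have level $j$. Put $Y_{s,j}=\{z_s(w_i):i\le2^j\}$.

Every state *keeps* $w_1$. State $s$ keeps a weight $w$ of level $j\ge1$ exactly when

$$\operatorname{def}\bigl(z_s(w),Y_{s,j-1}\bigr)>(d+1)\delta_s.$$

This test is a linear program. The menu $M_s$ consists of the actions $\pi_w(s)$ for the weights that $s$ keeps.

*Loss on the sampled policies.* We claim that every sampled weight $w$ of level $j$ satisfies

$$u^\top z_s(w)\le V^M_s(u)+j(d+1)\delta_s\qquad\text{for all }s\text{ and all }u\in W.\tag{5}$$

We use induction on $j$ and, within a level, backward induction on $s$. Terminal states are trivial.

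If $s$ keeps $w$, then $a=\pi_w(s)$ belongs to $M_s$, and

$$u^\top z_s(w)\le u^\top f(s,a)+\sum_{s'}p(s'\mid s,a)\bigl(V^M_{s'}(u)+j(d+1)\delta_{s'}\bigr)\le V_s^M(u)+j(d+1)\delta_s.$$

If $s$ does not keep $w$, some $y\in Y_{s,j-1}$ has $u^\top z_s(w)\le u^\top y+(d+1)\delta_s$. The claim for lower levels then gives (5).

*Loss on all weights.* Put $\eta=1/\Gamma$. Choose a maximal family of pairwise disjoint sets of the form $(1-\eta)u_i+\eta W$ with $u_i\in W$. Each has measure at least $\Gamma^{-d}$, so there are at most $\Gamma^d$ of them. Let $\mathcal E$ be the event that each contains a sampled weight. Since $2^J\ge4\Gamma^{2d}$,

$$\Pr[\text{not }\mathcal E]\le\Gamma^d\exp(-4\Gamma^d)<0.001.$$

Assume $\mathcal E$ and fix $u\in W$. By maximality, $(1-\eta)u+\eta a=(1-\eta)u_i+\eta a'$ for some $i$ and some $a,a'\in W$. Some sampled weight has the form $w=(1-\eta)u_i+\eta a''$ with $a''\in W$. Hence $u-w=\eta(a'-a)+\eta(u-a'')$. Optimality of $z_s(w)$ and (2) give

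$$V_s(u)-u^\top z_s(w)\le(u-w)^\top\bigl(z_s(u)-z_s(w)\bigr)\le2\delta_s.$$

Together with (5), this proves the loss bound on $\mathcal E$.

*Size.* Fix a minimum library at each state. For a vector $q$ of the library at $s$, let $X_{s,q,j}$ count the level-$j$ weights in $B(q,Y_{s,j-1})$. Lemma 2 gives

$$|M_s|\le1+\sum_{q}\sum_{j=1}^JX_{s,q,j}.$$

Lemma 3 with $v=1$ yields $\mathbb E|M_s|\le1+3(d+1)Jc_s$.

Since $\binom Xv\ge(X/v)^v$ for $X\ge v$, the same lemma and Markov's inequality give

$$\Pr\bigl[X_{s,q,j}\ge6(d+1)v\bigr]\le2^{-v}.$$

Take $v=\lceil\log_2(4nJ)\rceil$. By a union bound over at most $nJ$ triples, the size bound in statement 3 fails with probability at most $1/4$. Conditioning on $\mathcal E$ now gives all three statements. $\square$

For fixed $d\ge4$, the dependence of the loss on $\Gamma$ is nearly optimal. The four-dimensional instances of Theorem 3 have $\Gamma\le(2Kt)^{O(t)}$. A size factor $K=(\log\Gamma)^{O(1)}$ therefore forces a loss factor $\Omega(\log\Gamma/\log\log\Gamma)$, even with deterministic transitions.

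## 6 Approximability of Coupled Synthesis

### 6.1 The Optimization Problem

We now use box weights and measure loss against the total range of the objectives,

$$D_s=\sum_{i=1}^d\bigl(V_s(e_i)+V_s(-e_i)\bigr).$$

**Definition 3.** An instance of *coupled $\varepsilon$-synthesis* consists of a rational acyclic MDP, a set $R$ of restricted non-terminal states, and a set $I$ of start states. States outside $R$ keep all their actions. The task is to choose nonempty menus minimizing $\sum_{s\in R}|M_s|$, subject to $L_s(M)\le\varepsilon D_s$ for all $s\in I$.

**Theorem 5 (Approximation threshold).** For every $d\ge2$ there are constants $\kappa_d,\kappa'_d,\varepsilon_d>0$ such that the following hold for each fixed rational $\varepsilon\in(0,\varepsilon_d]$.

1. A randomized polynomial-time algorithm returns, with probability at least $2/3$, a feasible solution within a factor $\kappa'_d\,\varepsilon^{-(d-1)/2}\log^{(d+1)/2}(1/\varepsilon)$ of optimal.
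2. Approximation within $\kappa_d\,\varepsilon^{-(d-1)/2}$ is NP-hard on planning graphs of horizon two.
3. Approximation within the same factor is NP-hard on MDPs of horizon three, even when $R$ and $I$ both contain every non-terminal state.

*Proof of statement 1.* For any action $a$, add the Bellman inequalities for $e_i$ and $-e_i$ and sum over $i$. This gives $D_s\ge\sum_{s'}p(s'\mid s,a)D_{s'}$. Thus $\delta_s=\varepsilon'D_s$ is a tolerance profile, and (2) holds with $\Gamma=2/\varepsilon'$. Choose $\varepsilon'=\Theta_d(\varepsilon/\log(1/\varepsilon))$ so that the loss in Theorem 4 is at most $\varepsilon D_s$.

A compact convex set of diameter $D$ in $\mathbb R^d$ contains a polytope with $O_d(\eta^{-(d-1)/2})$ vertices at Hausdorff distance at most $\eta D$ (Bronshteyn and Ivanov 1975). Apply this to $P_s$. By Carathéodory's theorem, each of those vertices is a mixture of at most $d+1$ deterministic policies. Hence $c_s(\delta_s)=O_d(\varepsilon'^{-(d-1)/2})$.

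Run the construction of Section 5.2 without conditioning, and restore all actions outside $R$. The output is feasible with probability at least $0.999$. Its expected cost is $|R|\cdot O_d(\varepsilon'^{-(d-1)/2}\log(1/\varepsilon'))$, while every solution costs at least $|R|$. With probability at least $0.9$, the cost is at most ten times its expectation.

It remains to bound the precision. The output depends on the weights only through the policies $\pi_w$. For input length $N$, these policies are constant on the cells of an arrangement of $2^{\operatorname{poly}(N)}$ hyperplanes. Truncating the sampled weights to $\operatorname{poly}(N)$ bits therefore leaves the output unchanged with probability at least $0.99$. $\square$

### 6.2 Hardness Reductions

We use two published results.

- **Hypergraph Vertex Cover.** For each fixed $m\ge5$, it is NP-hard to distinguish $(m+1)$-uniform hypergraphs on $\nu$ vertices that have a vertex cover of size at most $2\nu/m$ from those in which every cover has size at least $\nu/2$ (Dinur et al. 2005).
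- **Label Cover.** An instance is a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\psi_{\alpha\beta}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if this map sends the label of $\alpha$ to the label of $\beta$. For each fixed $\zeta>0$, with alphabets of constant size, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges (Arora et al. 1998; Raz 1998).

*Proof of statements 2 and 3.* Take $\varepsilon\le1/20$ small. From a rational grid, choose $m=\Omega_d(\varepsilon^{-(d-1)/2})$ points $x_1,\dots,x_m\in[-1,1]^{d-1}$, with $m\ge5$, whose pairwise squared Euclidean distances are at least $10d\varepsilon$. Put

$$y_i=(2x_i,-\|x_i\|_2^2),\qquad w_i=(x_i,1).$$

Let $D\le5d$ be the sum of the coordinate ranges of the $y_i$, and let $\tau=\varepsilon D$. Then

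$$w_i^\top(y_i-y_j)=\|x_i-x_j\|_2^2\ge2\tau\qquad(i\ne j).\tag{6}$$

*Stop $i$* denotes an action that emits $y_i$ and terminates.

*Planning graphs.* Each hypergraph vertex becomes a restricted state with the $m$ stops. Each hyperedge becomes an unrestricted start state, with zero-feature actions leading to its vertices. Its tolerance is $\tau$.

Given a cover of size at most $2\nu/m$, keep all stops on the cover and one stop elsewhere. This is feasible and costs at most $3\nu$. Conversely, by (6), in any feasible solution the vertices that keep stop $i$ form a cover, for every $i$. In the negative case the cost is therefore at least $m\nu/2$. The gap is $m/6$.

*All states restricted.* Take a Label Cover instance with $\zeta=1/(64m)$. The construction uses a product partition system, in the spirit of Set Cover reductions (Feige 1998). Every non-terminal state has the $m$ stops, and there are three kinds of such states.

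- One *bottom* state has no other action.
- For each $\beta\in U'$ and each map $\phi:\Sigma'\to\{1,\dots,m\}$, there are $|U|$ *middle* states. Each has a further action that emits $-\tau e_d$ and leads to the bottom state.
- For each $\alpha\in U$, there are $|U'|m^{|\Sigma'|}$ *top* states. Each has a further action for every label $b\in\Sigma$. This action emits $-\tau e_d$, draws a uniform neighbor $\beta$ of $\alpha$, and moves to a uniform middle state of $\beta$ with $\phi(\psi_{\alpha\beta}(b))=1$.

There are $\nu=|U||U'|m^{|\Sigma'|}$ middle states and equally many top states. With $Q=\operatorname{conv}\{y_i\}$, the three kinds of states have polytopes $Q$, $Q+[-\tau,0]e_d$, and $Q+[-2\tau,0]e_d$. All their tolerances lie between $\tau$ and $(1+2\varepsilon)\tau\le1.1\tau$.

Suppose a labeling satisfies all edges. Keep every action of the bottom state. At each middle state keep the action leading down, and also keep all stops if $\phi$ maps the label of $\beta$ to $1$. At each top state keep only the action of its label. That action leads only to middle states with full menus, so every loss is at most $\tau$. The cost is $m+3\nu\le4\nu$.

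Now consider any feasible solution, and suppose that fewer than $\nu/40$ states keep stop $i$. Under $w_i$, a middle state without stop $i$ loses at least $\tau$. By (6), a top state without stop $i$ must therefore keep a label action whose successor has stop $i$ with probability at least $9/10$.

Let $\bar g_\beta$ be the fraction of the middle states of $\beta$ that keep stop $i$. Let $g_\beta(a)$ be the same fraction among those with $\phi(a)=1$. At least $39/40$ of the vertices $\alpha$ have a top state without stop $i$. Each such $\alpha$ has a label $b_\alpha$ with $g_\beta(\psi_{\alpha\beta}(b_\alpha))\ge1/2$ for at least $4/5$ of its neighbors $\beta$.

At least $9/10$ of the vertices $\beta$ have $\bar g_\beta\le1/4$. For these, define the list $F_\beta=\{a:g_\beta(a)\ge1/2\}$. Under the uniform distribution on the middle states of $\beta$, the functions $\mathbf 1[\phi(a)=1]-1/m$ are orthogonal and have squared norm at most $1/m$. For $a\in F_\beta$, the inner product of this function with the indicator of keeping stop $i$ is

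$$\frac{g_\beta(a)-\bar g_\beta}{m}\ge\frac1{4m}.$$

Bessel's inequality gives $|F_\beta|\le16m$.

By biregularity, $\psi_{\alpha\beta}(b_\alpha)\in F_\beta$ holds on a fraction at least $\frac{39}{40}\cdot\frac45-\frac1{10}>\frac12$ of the edges. Random labels from the lists then satisfy an expected fraction at least $1/(32m)>\zeta$.

In the negative case, each stop is therefore kept by at least $\nu/40$ states, and the cost is at least $m\nu/40$. The gap is $m/160$. $\square$

## 7 Structural Extensions

### 7.1 Nonconvex Pareto Sets

The token construction does not use convexity, so it also serves nonlinear preferences and budget constraints.

**Proposition 1 (Multiplicative Pareto coverage).** Let a planning graph have nonnegative cost vectors. Suppose that for each complete path $\sigma$ from $s$, some path $\rho\in C_s$ has $z(\rho)\le(1+\varepsilon)z(\sigma)$ in every coordinate. Then the construction of Theorem 1 obeys the same size bound. For each such $\sigma$, it retains a complete path from $s$ of cost at most $(1+\varepsilon)^Jz(\sigma)$.

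*Proof.* We prove the factor $(1+\varepsilon)^{J-j}$ for $s\in T_j$ by downward induction. Choose $\rho\in C_s$ for $\sigma$. If its token is never stopped, then $\rho$ is retained. If the token stops at $s'\in T_{j+1}$, replace the suffix of $\rho$ by a retained path that costs at most $(1+\varepsilon)^{J-j-1}$ times as much. The prefix has nonnegative cost, so the total is at most $(1+\varepsilon)^{J-j-1}z(\rho)\le(1+\varepsilon)^{J-j}z(\sigma)$. $\square$

### 7.2 Discounted Processes

**Proposition 2 (Stationary menus).** With a constant tolerance $\delta$, Theorem 4 also holds for finite MDPs with cycles and any discount factor $\lambda\in[0,1)$, where $P_s$ consists of the expected discounted feature totals.

*Proof.* Let $\pi_w$ be the optimal stationary policy with ties broken in a fixed order. Acyclicity was otherwise used only to prove (5). Fix $j$, $w$ and $u$, and let $\xi_s$ be the left side of (5) minus the right side. If $s$ does not keep $w$, then $\xi_s\le0$ as before. If $s$ keeps $w$, the Bellman inequality gives $\xi_s\le\lambda\max_{s'}\xi_{s'}$. Hence $\max_s\xi_s\le0$. $\square$

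## 8 Conclusion

On deterministic acyclic graphs, the smallest policy library of each state bounds the menu that this state needs in a simultaneous installation, up to logarithmic factors in size and loss. With three or more objectives and box weights, the resulting trade-off is tight over the range of budgets in Corollary 1. A geometric version covers MDPs and determines the approximability of coupled synthesis up to polylogarithmic factors, for fixed dimension and relative tolerance. We do not know whether MDPs admit bounds polylogarithmic in $n$ alone, independent of dimension and precision. Our hardness results also use many start states, so they leave the threshold for a single start state open.
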